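# The Number of Structure Cores in Compositional Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The structure of a compositional model is a sequence of sets of variables. Two structures are equivalent if they induce the same conditional independence statements. Kratochvíl introduced several invariants of this equivalence, among them the *F-condition set*, the *strong core* and the *weak core*. We ask how much of an equivalence class each of them retains. We count over $n$ labelled variables, with no bound on the sizes of the sets.

Put $L=\log_2 n$. We prove that the number of strong cores equals the number of equivalence classes multiplied by $\exp(-\frac12L^2-\frac32L\ln L+O(L))$, which determines it up to a factor polynomial in $n$. Almost every class shares its strong core with $2^{(2+o(1))L^2}$ other classes. For large $n$, the ratio of weak cores to classes is bounded away from both 0 and 1. The F-condition set alone determines all but an exponentially small proportion of the classes. We also show that strong cores can be recognised in polynomial time, whereas recognising weak cores is NP-complete.

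**Keywords:** Equivalence problem, compositional model, structure core, Markov equivalence, asymptotic enumeration

## 1. Introduction

A probability distribution of many variables is usually handled by building it from smaller pieces. A Bayesian network arranges the pieces along an acyclic directed graph (*dag*). A compositional model arranges them in a sequence, and the corresponding sequence of sets of variables is its *structure*. In both cases, different arrangements may impose the same conditional independencies.

Kratochvíl [1] showed that equivalent structures have the same *connection set*, the same *F-condition set* and the same *strong core*. He proposed the strong core as a convenient test of non-equivalence, and suggested a refinement, the *weak core*. The equivalence problem itself was settled in [2]; see also [3]. The connection set and the F-condition set together form a complete invariant, as do the skeleton and the immoralities of a dag [4].

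These results do not say how good a single invariant is. How many values does the strong core take? How many classes does it confuse with a given one? How much is gained by passing to the weak core?

The closest earlier work counts dags and their equivalence classes. The number of dags is known asymptotically [7, 8]. Steinsky [9] showed that a positive proportion of dags are alone in their class. Schmid and Sly [10] proved that the ratio of classes to dags has a positive limit. To our knowledge, cores have not been counted. As observed in [1, Remark 3.28], the strong core is not among the usual invariants of dags.

This paper makes two contributions. The main one, in Section 4, is the following comparison. It concerns all classes over $n$ labelled variables, with no bound on the sizes of the sets, as $n\to\infty$. Here $L=\log_2n$.

| Invariant | Number of values divided by number of classes |
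|---|---|
| F-condition set | $1-e^{-\Omega(n)}$ (Theorem 4.8) |
| weak core | bounded away from 0 and 1 (Theorem 4.7) |
| strong core | $\exp(-\frac12L^2-\frac32L\ln L+O(L))$ (Theorem 4.4) |
| connection set | $n^{-(1+o(1))n}$ (immediate, Remark 4.9) |

The average strong core therefore belongs to about $2^{0.72L^2}$ classes. The strong core of a typical class belongs to far more, about $2^{2L^2}$ (Theorem 4.6).

The second contribution, in Section 3, concerns which set systems are cores. The question is easy for strong cores and NP-complete for weak cores.

## 2. Notation

The set of variables is $N=\{1,\dots,n\}$, and $\subset$ denotes strict inclusion. We write $L=\log_2n$, $\ell=\lceil L\rceil$ and $(n)_m=n(n-1)\cdots(n-m+1)$. In asymptotic arguments $n$ is sufficiently large and all implied constants are absolute. *Almost all* means all but a proportion tending to zero.

### 2.1. Structures and cores

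A *structure* over $N$ is a sequence $\mathcal P=K_1,\dots,K_r$ of non-empty sets with union $N$, called *columns*. Put
$$R(K_i)=K_i\setminus(K_1\cup\dots\cup K_{i-1}),\qquad S(K_i)=K_i\setminus R(K_i).$$
A column is *non-trivial* if $R(K_i)\ne\emptyset$.

Two variables are *connected* if some column contains both and its $R$-part contains at least one of them. The connected pairs form the *connection set*. A triplet $\langle u,v|w\rangle$ is an *F-condition* if $u,v$ are distinct and not connected, and some column $K$ has $u,v\in S(K)$ and $w\in R(K)$.

We need only one fact about induced independence models: two structures over $N$ are equivalent if and only if they have the same connection set and the same F-condition set [1, 2].

**Definition 2.1** ([1]). The *strong core* $C^*(\mathcal P)$ is the set of inclusion-maximal non-trivial columns. The *weak core* $C(\mathcal P)$ is the set of non-trivial columns that are not equal to $S(K)$ for any non-trivial column $K$.

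**Example 2.2.** Consider
$$\mathcal P_1=\{1,2\},\{3,4\},\{1,3,5\}\qquad\text{and}\qquad\mathcal P_2=\{1,2\},\{1,3,5\},\{3,4\}.$$
Their $S$-parts are $\emptyset,\emptyset,\{1,3\}$ and $\emptyset,\{1\},\{3\}$. In both structures, each of the two cores consists of all three columns. The structures are not equivalent, because 1 and 3 are connected only in $\mathcal P_2$.

We denote the numbers of equivalence classes, strong cores and weak cores over $N$ by $e_n$, $s_n$ and $w_n$. An invariant *determines* a class if no other class has the same value of it.

### 2.2. Induced graphs

Given $\mathcal P$, order each $R(K_i)$ arbitrarily. Let the parent set $pa(v)$ of $v\in R(K_i)$ consist of $S(K_i)$ and the predecessors of $v$ in $R(K_i)$. This defines a dag. Write $fam(v)=pa(v)\cup\{v\}$ for the *family* of $v$. Distinct variables have distinct families. Every dag arises in this way, from the list of its families in a topological order.

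Connections correspond to adjacencies. F-conditions correspond to *immoralities*, that is, triplets $u\to w\leftarrow v$ with $u,v$ non-adjacent. Thus classes of structures correspond to Markov equivalence classes of dags [4].

An arrow $u\to v$ is *covered* if $pa(v)=fam(u)$. By Chickering's theorem [5], two dags are equivalent if and only if a sequence of reversals of covered arrows leads from one to the other. A dag without covered arrows is called *essential*.

The following dictionary is essentially known. The function $f$ in its proof is the formal ratio of [2, 3] and, up to an affine change, the standard imset of [6].

**Lemma 2.3.** *Let $G$ be a dag obtained from $\mathcal P$.*

1. *$C^*(\mathcal P)$ is the set of maximal families of $G$.*
2. *$C(\mathcal P)$ is the set of families of $G$ that are not parent sets.*
3. *Both cores depend only on the equivalence class.*
4. *A dag is determined by the set of its families.*

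*Proof.* Each non-trivial column is a family, and each family lies in a non-trivial column. This gives 1.

Let $\delta_K$ be the indicator of the single set $K$. Telescoping within each column gives
$$f:=\sum_{K\text{ non-trivial}}(\delta_K-\delta_{S(K)})=\sum_{v\in N}(\delta_{fam(v)}-\delta_{pa(v)}).\tag{1}$$
Non-trivial columns are distinct, and so are families. Both set systems in 2 therefore equal $\{K:f(K)>0\}$.

Reversing a covered arrow leaves $f$ unchanged, which gives 3 for the weak core. For the strong core, 3 is [1, Corollary 3.27].

For 4, note that some variable lies in exactly one family. Any such variable is a sink, and that family is its own. Delete both and use induction. □

### 2.3. Other preliminaries

Let $a_n$ be the number of dags over $N$. We use two published estimates. First, by [7, 8],
$$a_n=\Theta\big(n!\,2^{\binom n2}\beta^{-n}\big),\qquad\beta=1.488\ldots\tag{2}$$
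Second, the number of essential dags is $\Theta(a_n)$; see [9] and [10, Theorem 1.3]. In particular $e_n=\Theta(a_n)$. Hence, if a proportion $\varepsilon$ of the dags is exceptional, then only a proportion $O(\varepsilon)$ of the classes contains an exceptional dag.

A set $B$ is *ancestral* in a dag if $pa(v)\subseteq B$ for all $v\in B$. A *cut of size $m$* is a dag together with an ancestral set $B$ of $m$ variables. It is specified by four free choices:

- the set $B$;
- a *lower* dag on $B$;
- an *upper* dag on $N\setminus B$;
- the *trace* $pa(v)\cap B$ of each upper variable $v$.

In a uniformly random cut with given $B$, the two dags and all the traces are therefore independent and uniform. Every dag has a cut of every size from 0 to $n$.

**Lemma 2.4.** *The following hold uniformly in $1\le m\le n$.*

1. *There are $\Theta(a_n)$ cuts of size $m$. If a random cut of size $m$ lacks a property with probability $\varepsilon$, then only $O(\varepsilon a_n)$ dags have a cut of size $m$ lacking it.*
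2. *$(n)_m\,a_{n-m}\,2^{m(n-m)}=a_n\,2^{-\binom m2}e^{O(m)}$.*
3. *At most $O(a_n/a_m)$ dags have $m$ or more sources.*

*Proof.* The number of cuts is $\binom nm a_ma_{n-m}2^{m(n-m)}$. Statements 1 and 2 follow from (2) and the identity $\binom n2=\binom m2+m(n-m)+\binom{n-m}2$. Any $m$ sources define a cut whose lower dag has no arrows, which gives 3. □

## 3. Recognition problem

Let $\mathcal K$ be a system of non-empty sets with union $N$, given as a list. We first restate the property of being a core in terms of orderings of $\mathcal K$ itself.

**Lemma 3.1.**

1. *$\mathcal K$ is a strong core if and only if it is an antichain and has an ordering in which every column is non-trivial.*
2. *$\mathcal K$ is a weak core if and only if it has an ordering in which every column is non-trivial and no $S$-part belongs to $\mathcal K$.*

*Proof.* Sufficiency is clear in both cases. For necessity in 1, delete all columns except the maximal non-trivial ones. The remaining $R$-parts can only grow.

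For 2 we use the reduction of structures from [2, 3]. Take a shortest structure with weak core $\mathcal K$. It has no trivial column. Suppose $K_i=S(K_j)$; then $i<j$. Put $K_j$ in the place of $K_i$ and delete its old occurrence. No variable of $R(K_j)$ occurred before position $j$. Hence the moved column has $S$-part $S(K_i)$, and the other $S$-parts do not change. The function (1) is preserved, contradicting minimality. So every column belongs to the weak core, and no $S$-part does. □

**Theorem 3.2.** *Whether $\mathcal K$ is a strong core can be decided in polynomial time. Deciding whether $\mathcal K$ is a weak core is NP-complete.*

*Proof.* An ordering without trivial columns passes to every subsystem, and its last column has a variable lying in no other column. Such an ordering therefore exists exactly when $\mathcal K$ can be emptied by greedily deleting members that have a private variable. This is the usual peeling procedure, and it proves the first statement.

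The second problem is in NP by Lemma 3.1. We reduce from satisfiability of formulas in which each clause is entirely positive or entirely negative, an NP-complete problem [12]. Let the propositional variables be $p_i$. We may assume that all clauses are non-empty and at least two are positive.

Introduce a variable $y_{ic}$ for each occurrence of $p_i$ in a clause $c$, and let $Y_c$ be the set of these variables for the clause $c$. With further variables $x_i,u_c,v_c,z$, let $\mathcal K$ consist of
$$\begin{aligned}
X_i&=\{x_i\}\cup\{y_{ic}:p_i\text{ occurs in }c\}&&\text{for each }i,\\
U_c&=\{u_c\},\qquad V_c=\{u_c,v_c\}\cup Y_c&&\text{for each positive }c,\\
W_c&=\{z\}\cup Y_c&&\text{for each negative }c,\\
Z&=\{z\}\cup\textstyle\bigcup_{c\text{ positive}}V_c.
\end{aligned}$$
The only inclusions between members are those in the chains $U_c\subset V_c\subset Z$.

Suppose $\mathcal K$ has an ordering as in Lemma 3.1(2). Declare $p_i$ true when $X_i$ precedes $Z$. Non-triviality forces $U_c$ before $V_c$ before $Z$.

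For a positive clause $c$, we have $u_c\in S(V_c)$, $v_c\notin S(V_c)$ and $S(V_c)\ne U_c$. So some $y_{ic}$ lies in $S(V_c)$. Then $X_i$ precedes $V_c$, and $p_i$ is true.

Next, $R(Z)=\{z\}$, so $Z$ precedes every $W_c$. For a negative clause $c$, some $y_{ic}$ therefore lies in $R(W_c)$. Then $X_i$ follows $W_c$, and $p_i$ is false. Thus the formula is satisfied.

Conversely, given a satisfying assignment, list the $U_c$, the true $X_i$, the $V_c$, then $Z$, the $W_c$ and the false $X_i$. Every column is non-trivial. Only $V_c$ and $Z$ strictly contain a member of $\mathcal K$, so only their $S$-parts need checking. The set $S(V_c)$ contains some $y_{ic}$, and $S(Z)$ contains two different sets $V_c$. Neither belongs to $\mathcal K$. □

**Remark 3.3.** Joining the variables that share a member of the strong core gives the moral graph. Recognising moral graphs is also NP-complete [11]. The disjunctive ordering constraints used above are of the kind familiar from scheduling [13].

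## 4. Counting problem

### 4.1. Number of strong cores

The following picture motivates the proof. In a dense dag, a set of $s$ early variables lies in about $n2^{-s}$ later families. An early family thus needs about $L$ elements to be maximal. This is impossible at the first $L$ positions of a topological order, and it is usual beyond position $2L$. Between these positions, only unusually large families are recorded in the core.

Accordingly, put
$$b_j=\binom{\ell+j}{j},\qquad\Pi=b_1b_2\cdots b_\ell,\qquad Q=\frac{\Pi}{\ell!\,2^{\binom{2\ell}2}}.$$
We shall prove that $s_n=a_nQ\,e^{O(\ell)}$.

**Lemma 4.1.** $\ln Q=-\frac12L^2-\frac32L\ln L+O(L)$.

*Proof.* Let $\varphi(x)=(1+x)\ln(1+x)-x\ln x$. Stirling's formula gives, for $1\le j\le\ell$,
$$\ln b_j=\ell\varphi(j/\ell)-\tfrac12\ln j+O(1).$$
The function $\varphi$ is increasing and bounded on $[0,1]$, with integral $2\ln2-\frac12$. Hence
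$$\ln\Pi=(2\ln2-\tfrac12)\ell^2-\tfrac12\ell\ln\ell+O(\ell).$$
Subtract $\ln\ell!=\ell\ln\ell+O(\ell)$ and $\binom{2\ell}2\ln2=2\ell^2\ln2+O(\ell)$, and use $\ell=L+O(1)$. □

#### 4.1.1. Upper bound

Call a dag *irredundant* if every variable other than a source has a maximal family. Deleting all arrows into the variables with non-maximal families does not change the strong core. So every strong core comes from an irredundant dag. Put $\lambda=\lceil3\log_2\ell\rceil$.

**Lemma 4.2.** *There are at most $a_nQ\,e^{O(\ell)}$ irredundant dags. Those whose number of sources lies outside $[\ell-\lambda-1,\ \ell+\sqrt\ell\,]$ number at most $a_nQ\,e^{-\Omega(\ell\ln\ell)}$.*

*Proof.* Let $m=2\ell$. Given an irredundant dag, let $k$ be the minimum of $m$ and the number of its sources. Take a topological order with all sources first, and cut it after $m$ variables. The sequence of these $m$ variables can be chosen in at least $k!$ ways.

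Identify the variables of the sequence with their positions. For $k<i\le m$, the family $K_i$ of the $i$-th variable is a subset of $\{1,\dots,i\}$. It is maximal, so it lies in no trace.

Let $\mu$ be the probability that a uniform subset of $\{1,\dots,m\}$ contains one of $K_{k+1},\dots,K_m$. By Lemma 2.4(2), the number of irredundant dags is at most
$$a_n2^{-\binom{2\ell}2}e^{O(\ell)}\sum_{k=1}^m\frac1{k!}\sum_{K_{k+1},\dots,K_m}(1-\mu)^{n-m}.\tag{3}$$
We show that the double sum is at most $e^{O(\ell)}\Pi/\ell!$.

*Step 1: very small families.* If some $|K_i|<\ell-\lambda$, then $\mu\ge\ell^3/n$, and so $(1-\mu)^{n-m}\le e^{-\ell^3/2}$. There are only $e^{O(\ell^2)}$ terms. Those of this kind contribute $e^{-\Omega(\ell^3)}$, which is negligible because $\Pi\ge\ell!$.

From now on assume $|K_i|\ge\ell-\lambda$ for all $i>k$. Then $k\ge\ell-\lambda-1$, and therefore $1/k!\le\ell^{\lambda+1}/\ell!$.

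*Step 2: a product bound.* Call $K_i$ *light* if $|K_i|<\ell$. A light set is *close* if its symmetric difference with some earlier light set has at most $3\lambda$ elements. Otherwise it is *remote*.

The sizes of two light sets differ by less than $\lambda$. Hence two remote sets satisfy $|K_j\setminus K_i|>\lambda$. Bonferroni's inequality gives
$$\mu\ge(1-m2^{-\lambda})\sum_{K_i\text{ remote}}2^{-|K_i|}\ge\frac12\sum_{K_i\text{ remote}}2^{-|K_i|}.$$
Since $n-m\ge2^\ell/4$, we obtain
$$(1-\mu)^{n-m}\le\prod_{K_i\text{ remote}}\exp\big(-2^{\ell-|K_i|}/8\big).$$
Give each remote set the weight shown in this product, and every other set weight 1. The weight of $K_i$ depends only on $K_{k+1},\dots,K_i$. It is therefore enough to bound the total weight of the choices for $K_i$, uniformly in the earlier sets, and to multiply the bounds.

*Step 3: positions near $\ell$.* Let $J=\lceil\ell^{1/3}\rceil$. For $i\le\ell+J$, the set $K_i$ omits at most $J+\lambda$ elements of $\{1,\dots,i\}$. This leaves at most $(m+1)^{J+\lambda}$ choices. There are at most $J+\lambda+1$ such positions after $k$, so together they contribute $e^{o(\ell)}$.

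*Step 4: the remaining positions.* Let $i=\ell+j$ with $J<j\le\ell$, so that $b_j=\binom i\ell$. There are three kinds of choices.

- Close sets number at most $m(m+1)^{3\lambda}\le2^J\le b_j$.
- For $s\ge\ell$ we have $\binom i{s+1}/\binom is\le j/(\ell+1)$. So the sets that are not light number at most $b_j(\ell+1)/(\ell+1-j)$.
- For $s\le\ell$ we have $\binom i{s-1}/\binom is\le\ell/j$. So the remote sets have total weight at most
$$b_j\sum_{d\ge1}(\ell/j)^de^{-2^d/8}\le b_j\exp\big(O(1+\ln^2(\ell/j))\big).$$

For the last estimate, put $y=2^d$ and $\alpha=\log_2(\ell/j)$. Then $y^\alpha e^{-y/16}\le e^{O(1+\alpha^2)}$, and $\sum_de^{-2^d/16}$ converges.

The total weight at position $\ell+j$ is thus at most $b_j\rho_j$, where
$$\rho_j=\frac{\ell+1}{\ell+1-j}\exp\big(O(1+\ln^2(\ell/j))\big)\ge1.$$
We have $(\ell+1)^\ell/\ell!=e^{O(\ell)}$ and $\sum_{j\le\ell}\ln^2(\ell/j)\le\ell\int_0^1\ln^2x\,dx=2\ell$. Hence $\prod_j\rho_j=e^{O(\ell)}$. Summing over $k$ in (3) proves the first statement.

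Dags with fewer than $\ell-\lambda-1$ sources were counted in Step 1. If there are more than $\ell+\sqrt\ell$ sources, the factors $b_j$ with $j\le\sqrt\ell$ are absent from our bound. Since $b_j\ge(\ell/j)^j$, their product is $e^{\Omega(\ell\ln\ell)}$. This proves the second statement. □

#### 4.1.2. Lower bound

We now construct many dags, in such a way that few of them have the same strong core.

**Lemma 4.3.** $s_n\ge a_nQ\,e^{-O(\ell)}$.

*Proof.* Let $m=10\ell$. Choose a sequence of $m$ distinct variables and identify them with their positions. They will form the lower part of a cut.

*Step 1: the lower dag.* The first $\ell$ variables are sources. The next three have the families
$$\begin{aligned}
K_{\ell+1}&=\{1,\dots,\ell+1\},\\
K_{\ell+2}&=\{1,\dots,\ell+2\}\setminus\{1\},\\
K_{\ell+3}&=\{1,\dots,\ell+3\}\setminus\{2,3\}.
\end{aligned}$$
Every source lies in at least two of these three sets. Each later family $K_i\subseteq\{1,\dots,i\}$ will contain both $i-1$ and $i$.

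For $i=\ell+j$ with $4\le j\le\ell$, require $|K_i|=\ell+1$. The number of choices is
$$\binom{i-2}{\ell-1}=b_j\frac{\ell j}{i(i-1)}\ge b_j\frac j{4\ell}.$$

For $2\ell<i\le m$, require that $|K_i|\ge\ell+1$ and that $K_i$ contain none of $K_{\ell+1},\dots,K_{i-1}$. At least half of the $2^{i-2}$ candidates meet the first requirement. A proportion of at most $m2^{-\ell}$ fails the second. So at least $2^{i-4}$ choices remain.

The sets $K_{\ell+1},\dots,K_m$ form an antichain. The number of ways to choose them is at least
$$e^{-O(\ell)}\,\Pi\,2^{\binom m2-\binom{2\ell}2}.\tag{4}$$

*Step 2: the upper dag and the traces.* By Lemma 2.4(3), there is a constant $\sigma$ such that at least $a_{n-m}/2$ upper dags have at most $\sigma$ sources. Take any of them, and require that:

- (a) no trace contains any of $K_{\ell+1},\dots,K_m$;
- (b) the trace of every source of the upper dag contains $m$;
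- (c) the traces of distinct upper variables are incomparable.

A uniform trace violates (a) with probability $\mu\le m2^{-\ell-1}\le m/(2n)$. So (a) and (b) hold with probability at least $4^{-\sigma}(1-\mu)^n=e^{-O(\ell)}$.

Conditionally on (a) and (b), the traces are independent, and each has density at most 4 with respect to the uniform distribution. Thus (c) fails with conditional probability at most $16n^2(3/4)^m=o(1)$.

In the resulting dag, the sources are $1,\dots,\ell$, and the strong core consists exactly of the families of the other variables. Moreover, $\ell+1\to\ell+2\to\dots\to m$ is a path, and every upper variable is a descendant of $m$. The dag therefore determines the chosen sequence up to the order of its first $\ell$ terms. By (4) and Lemma 2.4(2), we have constructed at least
$$\frac1{\ell!}\,(n)_m\,a_{n-m}\,2^{m(n-m)}\,e^{-O(\ell)}\,\Pi\,2^{\binom m2-\binom{2\ell}2}\ \ge\ a_nQ\,e^{-O(\ell)}$$
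different dags.

*Step 3: few of them share a core.* Let $G$ and $G'$ be constructed dags with the same strong core. List its members as $C_1,\dots,C_{n-\ell}$ along a topological order of $G'$. Let $x_r$ be the variable whose family in $G'$ is $C_r$. Then $x_r$ lies in none of $C_1,\dots,C_{r-1}$.

We show by downward induction that, for each $r\ge3$, the dag $G$ has an ancestral set $A_r$ consisting of all its sources and the variables whose families are $C_1,\dots,C_r$. For $r=n-\ell$, take $A_r=N$.

Suppose $A_r$ is given and $r\ge4$. The first three non-sources of $G$ are ancestors of all its other non-sources, so they lie in $A_r$. Hence every source of $G$ lies in at least two of $C_1,\dots,C_r$.

The variable $x_r\in A_r$ lies in only one of these sets, namely $C_r$. So it is not a source of $G$, its family in $G$ is $C_r$, and it has no child in $A_r$. We may take $A_{r-1}=A_r\setminus\{x_r\}$.

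It follows that $C_r$ belongs to the same variable in $G$ and $G'$ for every $r\ge4$. It also follows that $C_1,C_2,C_3$ are the families of the first three non-sources of $G$. Given $G$, the dag $G'$ is determined by choosing one variable from each of these three sets. So at most $(\ell+1)^3$ constructed dags share a core, and the lemma follows. □

**Theorem 4.4.** *The number of strong cores over $n$ labelled variables is*
$$s_n=e_n\exp\Big(-\tfrac12L^2-\tfrac32L\ln L+O(L)\Big),\qquad L=\log_2n.$$
*Almost all strong cores have $n-L+O(\sqrt L)$ members.*

*Proof.* The formula follows from Lemmas 4.1–4.3 and $e_n=\Theta(a_n)$.

By Lemmas 4.2 and 4.3, almost every strong core comes from an irredundant dag with $L+O(\sqrt L)$ sources. Only $na_{n-1}=O(2^{-n}a_n)=o(s_n)$ dags have an isolated variable. In any other irredundant dag, the maximal families are exactly those of the non-sources. □

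### 4.2. Classes sharing a strong core

Theorem 4.4 gives the average number of classes per core. We now start from a typical class, and the answer turns out to be different. Put
$$\Delta=L^{2/3},\qquad m_-=\lfloor2L-\Delta\rfloor,\qquad m_+=\lceil2L+\Delta\rceil,\qquad t=\lceil\sqrt L\,\rceil.$$

**Lemma 4.5.** *Almost every dag has the following properties.*

1. *In each cut of size $m_-$, every lower family is contained in an upper family.*
2. *In each cut of size $m_+$, every upper family is maximal.*
3. *In each cut of size $m_+$, some $t$ upper families have a union that contains $B$ and has $m_++t$ elements.*

*Proof.* By Lemma 2.4(1), we may work with random cuts.

For 1, fix a lower variable $v$ and condition on all lower arrows that do not enter $v$. Then $pa(v)$ is a uniform subset of the lower variables other than $v$ and its descendants. By Hoeffding's inequality, all lower families have size at most $L-\Delta/4$, except with probability $m_-e^{-\Omega(L^{1/3})}=o(1)$. A set of this size lies in no trace with probability at most $\exp(-2^{\Delta/4}/2)$. A union bound over the lower variables proves 1.

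Now take a random cut of size $m_+$. Let $v_1,v_2,\dots$ be a topological order of the upper dag, chosen without regard to the traces. The traces of $v_1,\dots,v_t$ cover $B$ with probability at least $1-m_+2^{-t}$. In that case their families have union $B\cup\{v_1,\dots,v_t\}$, which proves 3.

For 2, note that an upper family is maximal whenever its trace lies in no other trace. A given trace has size at least $L+\Delta/4$, except with probability $e^{-\Omega(L^{1/3})}$. A trace of this size lies in another one with probability at most $2^{-\Delta/4}$. So $v_1,\dots,v_{10\ell}$ have maximal families with probability $1-o(1)$.

The remaining upper variables form the upper part of a cut of size $m'=m_++10\ell$. In a random cut of size $m'$, some trace contains another with probability at most $n^2(3/4)^{m'}=o(1)$. A second application of Lemma 2.4(1) completes the proof of 2. □

**Theorem 4.6.** *For almost every equivalence class over $n$ labelled variables, the strong core has $n-2L+O(L^{2/3})$ members, and the number of classes with this strong core is*
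$$2^{\,2L^2+O(L^{5/3})}.$$

*Proof.* Call a dag *regular* if it has the properties in Lemma 4.5, and a class *regular* if it contains such a dag. Almost all classes are regular. The strong core of a regular dag has between $n-m_+$ and $n-m_-$ members.

By property 1, the strong core of a regular dag can be read from a cut of size $m_-$ without knowing the lower dag. So regular classes have at most $O(a_n/a_{m_-})$ different strong cores. Among these, the cores that belong to fewer than $a_{m_-}/L$ classes account for only $O(a_n/L)=o(e_n)$ classes.

In the other direction, a given strong core belongs to at most
$$M=n^t\,2^{m_++t}\,a_{m_+}$$
regular dags. Indeed, choose $t$ members of the core as in property 3, then the set $B$ inside their union, and then the lower dag. By property 2, the upper families are the members of the core not contained in $B$. All families are now known, so Lemma 2.3(4) determines the dag.

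At most $e_n/(LM)$ cores belong to more than $LM$ classes each. Together they account for at most $e_n/L$ regular classes.

Thus, for almost every class, the number in question lies between $a_{m_-}/L$ and $LM$. By (2), both bounds have binary logarithm $2L^2+O(L^{5/3})$. □

In particular, the strong core almost never determines the class. The two theorems also show that a typical strong core has about $L$ more members than the strong core of a typical class.

### 4.3. Weak core

The weak core retains much more, but the ambiguity seen in Example 2.2 does not disappear as $n$ grows.

**Theorem 4.7.** *There is a constant $c>0$ such that, for all sufficiently large $n$, at least $ce_n$ classes are determined by their weak core, and*
$$ce_n\le w_n\le(1-c)e_n.$$

*Proof.* In an essential dag no family is a parent set, so the weak core consists of all $n$ families. Any dag with the same weak core has the same families, and so coincides with it by Lemma 2.3(4). There are $\Theta(a_n)$ essential dags. This proves the first statement and the lower bound.

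For the upper bound, let $G_1,G_2$ be dags of the two structures in Example 2.2. Choose a set $B$ of five variables and an essential upper dag with at most $\sigma$ sources. Give every source of the upper dag the trace $B$, and choose the other traces freely. By Lemma 2.4(3), for a sufficiently large constant $\sigma$ the number of choices is
$$\Omega\Big(\binom n5a_{n-5}\,2^{5(n-5-\sigma)}\Big)=\Omega(a_n).$$

Complete each choice in two ways, by copying $G_1$ or $G_2$ onto $B$ through the increasing bijection. The two resulting dags have the same weak core. Indeed, it is obtained by taking the common weak core of $G_1,G_2$, adding the upper families, and removing the parent sets of the upper variables.

It remains to show that all these dags lie in different classes. Suppose that an arrow $u\to v$ with $v\notin B$ is covered. If $u\notin B$, it is covered in the upper dag, which is impossible. If $u\in B$, then $v$ is a source of the upper dag and $fam(u)=B$. This too is impossible, since the strong cores of $G_1,G_2$ have no five-element member.

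The same argument applies after the lower dag is replaced by an equivalent one. By Chickering's theorem, such replacements therefore produce the whole class. In each dag of the class, $B$ is the only ancestral five-element set, since all of $B$ are ancestors of every upper variable. So the class determines $B$, the upper dag, the traces, and which of $G_1,G_2$ was used.

We have found $\Omega(a_n)$ disjoint pairs of classes with equal weak cores. Hence $w_n\le e_n-\Omega(a_n)$. □

### 4.4. F-condition set

Schmid and Sly [10, Theorem 1.2] showed that the number of arrows of a random dag that belong to no immorality converges in distribution. We show that the immoralities almost always determine these arrows' adjacencies too, and also every non-adjacency.

**Theorem 4.8.** *All but a proportion $e^{-\Omega(n)}$ of the equivalence classes over $n$ labelled variables are determined by their F-condition set alone.*

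*Proof.* We use the layer decomposition of [8, 10]. The first layer of a dag consists of its sources, the second of the sources of the remainder, and so on. In a uniformly random dag with given layers, the arrows between layers at distance at least two are present independently with probability $1/2$.

A layer contains no arrow. With $q=\lceil n/100\rceil$, the number of dags having a layer of size at least $q$ is therefore at most
$$n!\binom nq2^{\binom n2-\binom q2}=a_ne^{-\Omega(n^2)}.$$
Fix layers that are all smaller than $q$. List the variables layer by layer, and divide the list into consecutive thirds $I_1,I_2,I_3$. Consider the following conditions.

- (A) For all $w\in I_2\cup I_3$ and $u\ne w$, some $x\in I_1\setminus\{u\}$ is a parent of $w$ and is not adjacent to $u$.
- (B) Any two variables of $I_1\cup I_2$ have a common child in $I_3$.
- (C) For all $u\in I_1$ and $w\in I_3$, there is a path $u\to x\to w$ with $x\in I_2$.

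For a given pair of variables, at least $n/4$ variables of the required third lie at layer distance at least two from both. Each is a witness independently with probability $1/4$. So (A)–(C) hold except with probability $3n^2(3/4)^{n/4}$.

Let $G$ satisfy (A)–(C), and let $G'$ be any dag with the same immoralities. We show that they have the same adjacencies.

By (A), every arrow of $G$ entering $I_2\cup I_3$ belongs to an immorality, so it is an arrow of $G'$. By (B), two variables $u,v\in I_1\cup I_2$ then have a common child $w$ in both dags. In each dag they are non-adjacent exactly when $\langle u,v|w\rangle$ is an immorality. So the adjacencies within $I_1\cup I_2$ agree.

It remains to exclude new adjacencies involving $I_3$. We use the following observation.

(∗) *Let $w\in I_2\cup I_3$ be non-adjacent to $u$ in $G$. If $u$ has the same neighbours in $I_1$ in both dags, then $u\to w$ is not an arrow of $G'$.*

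Otherwise the variable $x$ from (A) would give an immorality $\langle x,u|w\rangle$ of $G'$ that is absent from $G$.

Let $u\in I_1$ and $w\in I_3$ be non-adjacent in $G$. In $G'$, the arrow $u\to w$ is excluded by (∗), and $w\to u$ would close a cycle by (C). Thus every variable has the same neighbours in $I_1$ in both dags. Now (∗) excludes both directions for every non-adjacent pair within $I_2\cup I_3$. Hence $G$ and $G'$ are equivalent. □

**Remark 4.9.** Every undirected graph is the skeleton of a dag, so there are exactly $2^{\binom n2}$ connection sets. By (2), this is a proportion $\Theta(\beta^n/n!)$ of $e_n$. Of the two properties that together characterise equivalence, the F-condition set almost always suffices, while the connection set takes the fewest values of the four invariants considered here.

## 5. Conclusion

We have measured how much the characteristic properties of [1] retain when all classes over $n$ labelled variables are counted equally. The F-condition set almost always determines the class. The weak core determines a positive proportion of the classes, but not almost all of them, and recognising a weak core is NP-complete. The strong core is easy to recognise and almost never determines the class, although it typically loses only about $2\log_2^2n$ of the roughly $n^2/2$ bits needed to specify one.

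Three questions remain open. We have not identified the term $O(L)$ in Theorem 4.4, and we have not proved that $w_n/e_n$ converges. Our counting arguments also rely on large columns. They do not cover structures whose columns have bounded size, where the answers may be different.

## References

[1] V. Kratochvíl. *Characteristic properties of equivalent structures in compositional models*. International Journal of Approximate Reasoning 52 (2011), 599–612.

[2] V. Kratochvíl. *Probabilistic compositional models: solution of an equivalence problem*. International Journal of Approximate Reasoning 54 (2013), 590–601.

[3] R. Jiroušek, V. Kratochvíl. *Foundations of compositional models: structural properties*. International Journal of General Systems 44 (2015), 2–25.

[4] T. Verma, J. Pearl. *Equivalence and synthesis of causal models*. Proceedings of the 6th Conference on Uncertainty in Artificial Intelligence (1990).

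[5] D. M. Chickering. *A transformational characterization of equivalent Bayesian network structures*. Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence (1995), 87–98.

[6] M. Studený. *Probabilistic Conditional Independence Structures*. Springer, London (2005).

[7] R. W. Robinson. *Counting labeled acyclic digraphs*. In: New Directions in the Theory of Graphs, Academic Press (1973), 239–273.

[8] E. A. Bender, L. B. Richmond, R. W. Robinson, N. C. Wormald. *The asymptotic number of acyclic digraphs I*. Combinatorica 6 (1986), 15–22.

[9] B. Steinsky. *Asymptotic behaviour of the number of labelled essential acyclic digraphs and labelled chain graphs*. Graphs and Combinatorics 20 (2004), 399–411.

[10] D. Schmid, A. Sly. *On the number and size of Markov equivalence classes of random directed acyclic graphs*. arXiv:2209.04395 (2022).

[11] T. Verma, J. Pearl. *Deciding morality of graphs is NP-complete*. Proceedings of the 9th Conference on Uncertainty in Artificial Intelligence (1993).

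[12] M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, San Francisco (1979), problem LO2 (Monotone 3SAT).

[13] R. H. Möhring, M. Skutella, F. Stork. *Scheduling with AND/OR precedence constraints*. SIAM Journal on Computing 33 (2004), 393–415.
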